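# Course Recommendation with Learning Records and Helpful Drift: The Price Is One Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hou, Zhou, Xu and Wu state the regret bound $T^{(d+2)/(d+3)}(\ln T)^{1/(d+3)}$ for contextual course recommendation, where $d$ is the joint dimension of contexts and courses. This is one dimension worse than the classical rate for Lipschitz bandits. Their system has two features that play no role in the bound: a learning record limits what a student may take, and non-i.i.d. rewards are to be bracketed between two i.i.d. processes. We ask what it costs to earn the lower bracket. Either feature alone leaves the classical exponent unchanged. Together they cost exactly one dimension: with at least two course features, the expression above is the minimax regret up to constants, including its logarithm. This holds although the drift can only raise rewards above a fixed benchmark function. We also determine the minimax regret for every width of the bracket, and attain it with one algorithm that does not know the width.**

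***Index Terms*—MOOC, course recommendation, sleeping bandits, hierarchical bandits, minimax regret**

## I. Introduction

The recommender of [1] arranges courses in clusters and offers a student the next course of some cluster. Its rewards are i.i.d., and its stated regret is

$$O\big(T^{\gamma}(\ln T)^{1-\gamma}\big),\qquad \gamma=\frac{d_X+\alpha(d_C+2)}{d_X+\alpha(d_C+3)}=\frac{d+2}{d+3},\tag{1}$$

where $d=d_X/\alpha+d_C$. For i.i.d. Lipschitz rewards the optimal exponent is $(d+1)/(d+2)$ [2], [3], so (1) appears to waste a dimension.

Two features of that system deserve a closer look. First, the menu of a student depends on the learning record, since a finished cluster cannot be offered again. Second, [1] remarks that influences such as mood and trends can be handled by enclosing the rewards between two i.i.d. processes. Call the mean of the lower process the *floor*. A modest goal is then to earn, on average, the best floor value on each menu. Departures from the floor only add reward, so one might expect them to be harmless.

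In this paper we show that they are not. If the bracket has width $w\in[0,1]$ and $d_C\ge2$, the minimax regret is

$$\Theta\Big(T^{\frac{d+1}{d+2}}(\ln T)^{\frac1{d+2}}+T^{\frac{d+2}{d+3}}(w\ln T)^{\frac1{d+3}}\Big).\tag{2}$$

For constant $w>0$ this is exactly (1). For $d_C=1$ we obtain (2) up to a factor $T^{o(1)}$. The main work is the lower bound. It needs only simple clusters, arrivals fixed in advance, and smooth mean rewards that decrease over time to the floor.

## II. Related Work

Contextual Lipschitz bandits were studied by Lu, Pál and Pál [2] and by Slivkins [3], who also treats sleeping arms and adversarial payoffs as separate settings. The tree method of [1] descends from HOO [4]. Kleinberg, Niculescu-Mizil and Sharma [5] showed that adversarial sleeping bandits are harder than stochastic ones. We borrow their idea of proceeding in phases and retiring the best arm after each phase. Their benchmark is an arbitrary ranking, whereas ours must be a Lipschitz function. Jin [6] recently showed that adaptive menus raise the dimension dependence of regret in linear contextual bandits.

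Regret against a guaranteed value is the criterion of Kosoy's imprecise bandits [7] and of the robust framework of Appel and Kosoy [8]. Their linear and tabular applications retain $\tilde O(\sqrt T)$ regret, and the general bounds of [8] do not determine exponents. An adversary that may only help is also familiar from semirandom graph problems [9].

The exponent $(d+2)/(d+3)$ is known for *dynamic* regret under a variation budget [10], [11]. Those results imply neither half of (2). Their lower bounds use a benchmark that follows the drift, and their upper bounds restrict the amount of change, which we do not. Our use of recent averages as upper bounds is taken from rotting bandits [12], [13]. To our knowledge, no earlier lower bound against a fixed Lipschitz floor exceeds the classical exponent.

## III. Problem Formulation

### A. System Model

At each time $t=1,\dots,T$, a student arrives with a context $x_t\in\mathcal X=[0,1]^{d_X}$ and a nonempty compact menu $A_t\subseteq\mathcal C=[0,1]^{d_C}$ of course feature vectors. The system sees both and recommends $c_t\in A_t$. It receives a reward $r_t\in[0,1]$ whose conditional mean is $\mu_t(x_t,c_t)$. The environment may choose $x_t$, $A_t$ and $\mu_t$ as functions of the past. We allow $d_X=0$.

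### B. Context Model and Reward Floor

Fix $\alpha\in(0,1]$ and let $\|\cdot\|$ be the maximum norm. On pairs $p=(x,c)$ we use the metric

$$\rho(p,p')=\|x-x'\|^\alpha+\|c-c'\|.$$

**Assumption 1. *(Bracket)*** *There is a function $u:\mathcal X\times\mathcal C\to[0,1]$, fixed before play and 1-Lipschitz for $\rho$, such that $u\le\mu_t\le u+w$ for all $t$.*

The floor $u$ is unknown. The case $w=0$ is stationary, and the case $w=1$ imposes only $\mu_t\ge u$. The functions $\mu_t$ need not be continuous.

### C. Cluster-Course Model for Recommendation

A *simple cluster* is a chain of courses that must be taken in order. Different courses may share a feature vector. A student's menu contains the next course of each unfinished cluster, and each recommendation advances the student's record. Our main lower bound generates its menus by this rule. Our upper bound allows arbitrary menus, and hence arbitrary prerequisites.

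### D. The Regret of Learning

We define

$$R(T)=\sum_{t=1}^T\max_{c\in A_t}u(x_t,c)-\sum_{t=1}^Tr_t .$$

As usual for sleeping bandits, the comparison is made on the menus that actually occur. Let $R^*(T,w)$ be the minimax value of $\mathbb E R(T)$ under Assumption 1, and put

$$\eta=\max\Big\{\Big(\frac{\ln T}{T}\Big)^{\frac1{d+2}},\Big(\frac{w\ln T}{T}\Big)^{\frac1{d+3}}\Big\}.$$

Then (2) is $\Theta(\eta T)$, and

$$T\le(1+w/\eta)\,\eta^{-(d+2)}\ln T\le2T.\tag{3}$$

Throughout, $T\ge3$, and implicit constants depend only on $d_X,d_C,\alpha$ unless stated otherwise. We write $c^{(1)}$ for the first coordinate of $c$.

## IV. Last-Batch Hierarchical Tree

We first describe the algorithm, called LHT. For $0\le h\le\log_2T$, a *node of depth $h$* is the product of a dyadic context cube of side $2^{-\lceil h/\alpha\rceil}$ and a dyadic course cube of side $2^{-h}$. The nodes form nested partitions of $\mathcal X\times\mathcal C$. Depth $h$ has at most $2^{d_X}2^{hd}$ nodes, each of diameter at most $2\cdot2^{-h}$.

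Round $t$ *visits* every node containing $p_t=(x_t,c_t)$. Let $\lambda=\lceil2\ln T\rceil$. The visits to a node of depth $h$ are cut into consecutive batches of size $M_h=4^h\lambda$.

**Floor Upper Bound (B value).** For a node $\mathcal N$ of depth $h$, let $B(\mathcal N)$ be the average reward of its last complete batch plus $3\cdot2^{-h}$. If no batch is complete, let $B(\mathcal N)=\infty$.

**Floor Estimate (E value).** Using the B values at the start of round $t$, let

$$E_t(p)=\min\Big\{1,\ \min_{\mathcal N\ni p}B(\mathcal N)\Big\}.$$

```
1: for t = 1, ..., T do
2:     Observe x_t and A_t
3:     Recommend a course c_t in A_t that maximizes E_t(x_t, c)
4:     Add r_t to the current batch of every node containing (x_t, c_t)
5:     Recompute B at each node whose batch is now complete
6: end for
```

Fig. 1: Pseudocode for LHT

**Theorem 1.** *For every $w\in[0,1]$, LHT has $\mathbb ER(T)=O(\eta T)$ without knowing $w$.*

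**Proof.** Fix a time $t$ and a depth $h$. Consider the first $M_h$ visits, from time $t$ on, to the depth-$h$ node containing $p_t$. Their noise terms $r_s-\mu_s(p_s)$, padded with zeros if necessary, are martingale differences with ranges of length one. By the Azuma–Hoeffding inequality, their average exceeds $2^{-h}$ in absolute value with probability at most $2e^{-2\lambda}\le2T^{-4}$. There are at most $T^2$ pairs $(t,h)$. Excluding all these events therefore costs at most $1$ in expected regret, and we assume that none occurs.

Let $\bar\mu$ be the average of $\mu_s(p_s)$ over the last complete batch of a depth-$h$ node $\mathcal N$. Assumption 1 gives, for every $p\in\mathcal N$,

$$u(p)\le B(\mathcal N)\le\bar\mu+4\cdot2^{-h}\le u(p)+w+6\cdot2^{-h}.\tag{4}$$

Thus $\max_{c\in A_t}u(x_t,c)\le E_t(p_t)$, and it suffices to bound the sum of $e_t=E_t(p_t)-\mu_t(p_t)$.

Choose $h$ with $\delta=2^{-h}\in[\eta,2\eta)$. Fix a node of depth $h$ with $V$ visits, and split these visits into three parts.

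*The first batch.* Consider visit number $i\le M_h$. If $i\le\lambda$, then $e_t\le1$. Otherwise choose $j<h$ with $M_j<i\le M_{j+1}$. The ancestor at depth $j$ already has a complete batch, so (4) gives $e_t\le w+6\cdot2^{-j}$. In both cases $e_t\le w+12\sqrt{\lambda/i}$. These visits contribute at most $M_h(w+24\delta)$.

*The later complete batches.* Let $\bar\mu_1,\dots,\bar\mu_k$ be the average means of the complete batches. During batch $i\ge2$ we have $E_t(p_t)\le\bar\mu_{i-1}+4\delta$. The contribution telescopes to at most

$$M_h(\bar\mu_1-\bar\mu_k)+4\delta V\le M_h(w+2\delta)+4\delta V.$$

*A final incomplete batch, if it is not the first.* By (4), it contributes at most $M_h(w+6\delta)$.

Summing over the nodes of depth $h$ gives

$$\mathbb ER(T)\le1+4\delta T+2^{d_X}\lambda\,\delta^{-(d+2)}(3w+32\delta),$$

which is $O(\eta T)$ by (3). □

The floor model also covers the weak Lipschitz condition of [1], [4]. For stationary means $v(x,c)$, write $\Delta(x,c)=\sup_{c'}v(x,c')-v(x,c)$.

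**Corollary 1.** *Suppose that the menus are finite and that*

$$|v(x,c)-v(x',c)|\le\|x-x'\|^\alpha,\qquad v(x,c)-v(x,c')\le\max\{\Delta(x,c),\|c-c'\|\}.$$

*Then LHT satisfies*

$$\mathbb E\sum_t\Delta(x_t,c_t)\le2\,\mathbb E\sum_t\min_{c\in A_t}\Delta(x_t,c)+O\big(T^\gamma(\ln T)^{1-\gamma}\big).$$

*No algorithm can replace $2$ by a smaller constant with an $o(T)$ remainder.*

**Proof.** The function $u(x,c)=\inf_{c'}\{v(x,c')+\|c-c'\|\}$ is 1-Lipschitz and nonnegative, and $v-\Delta\le u\le v$. Apply Theorem 1 with $w=1$.

For the last claim, take $T$ disjoint menus of size $m$ inside $\{c^{(1)}\ge1/2\}$. Let $v=1-\Delta$, where $\Delta(c)=\min\{c^{(1)},1/2\}$, except that $\Delta=1/4$ at one independent uniform point of each menu. If $\Delta(c)\ge1/4$, then $\Delta(c')-\Delta(c)\le\Delta(c)$. Otherwise $\Delta(c')-\Delta(c)\le c'^{(1)}-c^{(1)}$. So the hypothesis holds. In each round the best gap is $1/4$, while any algorithm has expected gap $(2-1/m)/4$. Take $m$ large. □

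When the best course is always on the menu, Corollary 1 gives the guarantee (1).

With $w=0$, Theorem 1 shows that changing menus alone preserve the classical exponent. Drift alone does too, by the following standard argument (compare [3, Sec. 8]).

**Proposition 1.** *If all menus equal one fixed set $A$, regret $O(T^{\frac{d+1}{d+2}}(\ln T)^{\frac1{d+2}})$ is attainable for every $w$.*

**Proof.** Use the cubes of depth $h$, with $\delta=2^{-h}$ and $K=\delta^{-d_C}$. Pick one point of $A$ from each course cube that meets $A$. In each context cube, run Exp3 on these points with learning rate $\beta$. If a copy runs for $V$ rounds, its expected regret against any fixed arm is at most $\ln K/\beta+\beta K\,\mathbb EV/2$ [14, proof of Thm. 3.1].

In each context cube, one fixed arm has floor, and therefore mean reward, at least the benchmark minus $O(\delta)$. Summing and optimizing $\beta$ gives $O(\delta T+\sqrt{T\delta^{-d}\ln K})$. Take $\delta=\Theta((\ln T/T)^{1/(d+2)})$. □

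## V. Lower Bounds

**Theorem 2.** *Uniformly in $w\in[0,1]$, as $T\to\infty$,*

$$R^*(T,w)=\Omega(\eta T)\quad\text{if }d_C\ge2,\qquad R^*(T,w)\ge\eta T^{1-o(1)}\quad\text{if }d_C=1.$$

*This holds with Bernoulli rewards and simple clusters, with the arrivals, initial records and mean functions fixed in advance. Moreover, each $\mu_t$ can be taken 1-Lipschitz, with $\mu_1\ge\dots\ge\mu_T=u$.*

The plan is to lower the means by about $1/n$ in each of about $n$ stages, and to make the system explore almost from scratch in every stage. For a stage to cause regret, the floor must touch the current means somewhere on the menu. Since the floor is Lipschitz, it then stays high near this contact point. A growing neighborhood of the point must therefore disappear from later menus.

Independent contact points would use up the course space after $o(n)$ stages. Contact points placed close together risk being located from the gaps in the menus. We place them close together at every scale, and conceal them by deleting the same pattern from every cube of that scale.

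### A. Hiding the Contact Points

**Definition 1. *(Hiding scheme)*** *A hiding scheme at resolution $n$ has a set $Z\subseteq[0,1/2]^{d_C}$ of sites, at mutual distance at least $1/n$ and partitioned into blocks of equal size $Q$. It also has a random sequence $(Z_\ell,S_\ell)_{\ell=1}^N$ with $N\le n$. Here $Z_\ell$ is a union of blocks with a deterministic number $K_\ell$ of sites, and $S_\ell$ is one of these blocks. We require:*

*(a) given $Z_1,\dots,Z_\ell$, the block $S_\ell$ is uniform among the blocks of $Z_\ell$;*

*(b) $\|z-z'\|\ge(\ell-k)/n$ whenever $k<\ell$, $z\in S_k$ and $z'\in Z_\ell$.*

**Lemma 1.** *If $d_C\ge2$, then for all large $n$ there is a hiding scheme with $N=\Omega(n)$, $K_\ell=\Omega(n^{d_C})$ and $\ln Q=\Omega(\ln n)$. If $d_C=1$, then for every $\zeta>0$ and all large $n$ there is one with $N,K_\ell\ge n^{1-\zeta}$ and $Q\ge2^{16}$.*

**Proof.** We use positive integers $J$, $b_j$ and $m_j\le b_j^{d_C}$, and numbers $\theta_j\in(0,1)$, all chosen at the end.

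*Blocks.* Start from the cube $[0,1/2]^{d_C}$, of side $s_0=1/2$. For $j=1,\dots,J$, cut each current cube into $b_j^{d_C}$ equal cubes and shrink each about its center by the factor $1-\theta_j$. The new cubes have side $s_j=(1-\theta_j)s_{j-1}/b_j$, and siblings are at distance at least $g_j=\theta_js_{j-1}/b_j$.

A final cube has an address $(a_1,\dots,a_J)$ with $1\le a_j\le b_j^{d_C}$. Its block is a grid of mesh $1/n$ inside it, with $Q=\lceil ns_J\rceil^{d_C}$ points. We will ensure that

$$m_jm_{j+1}\cdots m_J\le ng_j\qquad(1\le j\le J).\tag{5}$$

In particular, all sites are at least $1/n$ apart.

*Stages.* Take an ordered tree of height $J$ in which each node of depth $j-1$ has $m_j$ children. Its $N=m_1\cdots m_J\le n$ leaves, from left to right, are the stages. Independently for each node of depth $j-1$, label its children with a uniformly random sequence of distinct elements of $\{1,\dots,b_j^{d_C}\}$.

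Let $\sigma_1,\dots,\sigma_J$ be the non-root nodes on the path to leaf $\ell$. Let $F_{\ell,j}$ be the set of labels of the left siblings of $\sigma_j$. The address of $S_\ell$ is the sequence of labels of $\sigma_1,\dots,\sigma_J$. The set $Z_\ell$ consists of all blocks whose addresses satisfy $a_j\notin F_{\ell,j}$ for every $j$. It contains $S_\ell$, its size is deterministic, and

$$K_\ell\ge Q\prod_j\big(b_j^{d_C}-m_j\big).\tag{6}$$

For (a), condition on the labels of all nodes whose leaves lie entirely to the left of $\ell$. These labels determine $Z_1,\dots,Z_\ell$. The labels of $\sigma_1,\dots,\sigma_J$ are then independent, and the $j$th is uniform outside $F_{\ell,j}$.

For (b), let $j$ be the first depth at which the paths to $k$ and $\ell$ differ. The $j$th digit of $S_k$ lies in $F_{\ell,j}$. Hence the address of any block of $Z_\ell$ first differs from that of $S_k$ at some digit $i\le j$. By (5), the two blocks are at distance at least

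$$g_i\ge m_j\cdots m_J/n\ge(\ell-k)/n.$$

*Parameters for $d_C\ge2$.* Set

$$\theta_j=2^{-j},\qquad b_1=2^{20},\qquad b_{j+1}=\lfloor b_j^{6/5}\rfloor,\qquad W_j=8\prod_{i\le j}(2b_i).$$

Then $b_{j+1}\ge b_j^{23/20}\ge8b_j$. Since $\prod_j(1-2^{-j})>1/4$, we have $s_j\ge1/(8b_1\cdots b_j)$ and $g_j\ge1/W_j$. Choose $J$ such that

$$W_Jb_J^{1/4}\le n<W_{J+1}b_{J+1}^{1/4}.$$

Put $m_j=2b_{j+1}$ for $j<J$, and $m_J=\lfloor n/W_J\rfloor$. The product $m_j\cdots m_J$ lies in $[n/(2W_j),\,n/W_j]$. This proves (5) and $N=\Omega(n)$.

Next, $m_j\le2b_{j+1}^{5/4}\le2b_j^{3/2}$ for all $j\le J$. Hence $\sum_jm_j/b_j^{d_C}\le\sum_j2b_j^{-1/2}\le1/2$, and (6) gives

$$K_\ell\ge\tfrac12(ns_Jb_1\cdots b_J)^{d_C}\ge\tfrac12(n/8)^{d_C}.$$

Finally, $Q\ge ns_J\ge b_J^{1/4}$. The ratios $\ln b_{j+1}/\ln b_j$ lie in $[23/20,6/5]$, so $\ln n=O(\ln b_J)$.

*Parameters for $d_C=1$.* Fix a large even $b$, and set $b_j=b$, $m_j=b/2$ and $\theta_j=1/2$. Then $s_j=g_j=\frac12(2b)^{-j}$. Let $J$ be the largest integer with $b(2b)^J\le n$. Then (5) holds, $Q\ge b/2$, and

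$$N,K_\ell\ge(b/2)^J\ge\big(n/(2b^2)\big)^{1-\ln4/\ln(2b)}.$$

Choose $b$ large enough in terms of $\zeta$. □

### B. Courses, Students and Rewards

Fix a hiding scheme with $Q\ge2^{16}$ and an integer $L$ with $1\le L\le N$. Let $X$ be the grid of mesh $n^{-1/\alpha}$ in $\mathcal X$, so that $|X|=\Theta(n^{d_X/\alpha})$. Put

$$\varepsilon=\frac1{8n},\quad y_\ell=\frac34-\ell\varepsilon,\quad M=2\Big\lfloor\frac{\ln Q}{48\varepsilon^2}\Big\rfloor,\quad H_\ell=\frac{MK_\ell}2,\quad\tau=|X|\sum_{\ell\le L}H_\ell .$$

The levels $y_1,\dots,y_{L+1}$ lie in $[1/2,3/4]$.

**Lemma 2.** *Suppose that $\tau\le T$, and that $L=1$ or $L\varepsilon\le w$. Then every algorithm has $\mathbb ER(T)\ge\varepsilon\tau/8$ on some instance of the kind described in Theorem 2.*

**Proof.** *Courses and students.* Each site $z$ carries a chain of $M$ courses with feature vector $z$. Each stage $\ell\le L$ also has a fallback chain of $T$ courses with feature vector $f_\ell=(y_{\ell+1}+1/4,0,\dots,0)$.

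In stage $\ell$, each context $x\in X$ has one new student, who visits $H_\ell$ times in a row. We call these visits an *episode*. At the start, this student has not begun the chains at $Z_\ell\cup\{f_\ell\}$ and has finished all the others. The last $T-\tau$ rounds go to a student with only the chain at $f_L$ open.

*Rewards.* Mark each triple $(\ell,x,z)$, with $x\in X$ and $z\in Z$, as *good* with probability $1/8$, independently of everything else. Let $G_\ell$ be the set of pairs $(x,z)$ with $z\in Z_\ell$ that are good in stage $\ell$. Let $G_\ell^*\subseteq G_\ell$ consist of those with $z\in S_\ell$. In stage $\ell$, the reward at $p=(x,c)$ is Bernoulli with mean

$$\nu_\ell(p)=\max\Big\{y_{\ell+1},\ \ c^{(1)}-\tfrac14,\ \ y_\ell-\rho(p,G_\ell),\ \ \max_{k<\ell}\big[y_k-\rho(p,G_k^*)\big]\Big\},\tag{7}$$

where $\rho(p,\emptyset)=\infty$. The floor is $u=\nu_L$, and the last $T-\tau$ rounds also use $\nu_L$.

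Each $\nu_\ell$ is 1-Lipschitz. Comparing the terms of (7) gives $\nu_{\ell+1}\le\nu_\ell$ and $\nu_1-u\le y_1-y_{L+1}=L\varepsilon$. If $L=1$, then $\nu_1=u$. Thus Assumption 1 holds. We need three further facts.

(i) *For $x\in X$ and $z\in Z_\ell$, the mean $\nu_\ell(x,z)$ is $y_\ell$ if $(x,z)\in G_\ell$, and $y_{\ell+1}$ otherwise.* Indeed, the second term of (7) is at most $1/4$. Distinct points of $X\times Z$ are at least $\varepsilon$ apart, which settles the third term. By property (b), each entry of the fourth term is at most $y_k-(\ell-k)/n=y_\ell-7(\ell-k)\varepsilon\le y_{\ell+1}$.

(ii) *For all $x$, $\nu_\ell(x,f_\ell)=u(x,f_\ell)=y_{\ell+1}$.* The second term of (7) equals $y_{\ell+1}$ there. The last two terms are at most $1/2$, because $f_\ell$ is at distance at least $1/4$ from $Z$.

(iii) *On $G_\ell^*$ we have $u\ge y_\ell$.* This is immediate from (7).

By (ii), the last $T-\tau$ rounds contribute zero expected regret.

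*One episode.* Fix the episode $(\ell,x)$. Let $\mathcal E$ be the event that some good chain in $S_\ell$ is still unfinished at its end. By (ii), the benchmark is always at least $y_{\ell+1}$. On $\mathcal E$ it is at least $y_\ell$ throughout the episode, by (iii).

The system earns mean $y_{\ell+1}$ per round, plus $\varepsilon$ for each course from a good chain. The good chains on the initial menu contain $MK_\ell/8=H_\ell/4$ courses in expectation. The expected regret of the episode is therefore at least

$$\varepsilon H_\ell\big(\mathbb P(\mathcal E)-\tfrac14\big).\tag{8}$$

Let $\mathcal F$ consist of the system's random seed and all its observations up to the end of the episode. Let $\Lambda_z$ be the likelihood ratio, good against not good, of the rewards observed from chain $z$ in this episode.

By (i) and (ii), the likelihood of $\mathcal F$ depends on the hiding scheme only through $Z_1,\dots,Z_\ell$, which are observed. Its dependence on the marks of this episode factors over the sites. Given $\mathcal F$, the block $S_\ell$ is thus uniform in $Z_\ell$ by property (a). Given $\mathcal F$ and $S_\ell$, the marks are independent, and site $z$ is good with probability $\Lambda_z/(\Lambda_z+7)$.

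Call $z\in Z_\ell$ *exposed* if $\Lambda_z<Q^{-1/2}$. Draw the $M$ rewards of its chain in advance, and let $Y_i$ be the reciprocal of the likelihood ratio of the first $i$ of them. If $z$ is good, $(Y_i)$ is a martingale of mean one. Otherwise it is a submartingale with

$$\mathbb EY_M=\Big(1+\frac{\varepsilon^2}{y_\ell(1-y_\ell)}\Big)^M\le e^{6M\varepsilon^2}\le Q^{1/4}.$$

By Doob's maximal inequality, $z$ is exposed with probability at most $Q^{-1/4}$, whatever the sampling rule.

The episode is too short to finish more than half of the $K_\ell$ chains. Let $\phi$ be the fraction of sites in $S_\ell$ that are neither finished nor exposed. Since $S_\ell$ is uniform given $\mathcal F$, we have $\mathbb E\phi\ge1/2-Q^{-1/4}$. Conditionally, these sites are good independently, each with probability at least $Q^{-1/2}/8$. By concavity of $\phi\mapsto1-e^{-\phi\sqrt Q/8}$ on $[0,1]$,

$$\mathbb P(\mathcal E)\ge\mathbb E\big[1-e^{-\phi\sqrt Q/8}\big]\ge\big(\tfrac12-Q^{-1/4}\big)\big(1-e^{-\sqrt Q/8}\big)\ge\tfrac38 .$$

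Summing (8) over the episodes gives $\varepsilon\tau/8$. Some fixed outcome of the scheme and the marks attains at least this average. □

**Proof of Theorem 2.** Let $n=\lfloor\kappa/\eta\rfloor$ for a small constant $\kappa>0$. Then $\ln n=\Theta(\ln T)$ uniformly in $w$. Take the scheme of Lemma 1 and set $L=\max\{1,\min\{N,\lfloor wn\rfloor\}\}$. Either $L=1$ or $L\varepsilon\le w$, and

$$\frac N{4n}(1+wn)\le L\le1+wn .$$

Since $Q\le K_\ell\le n^{d_C}$, we have $\tau=O((1+wn)n^{d+2}\ln n)$. By (3), $\tau\le T$ once $\kappa$ is small enough.

If $d_C\ge2$, Lemma 1 also gives $\tau=\Omega((1+wn)n^{d+2}\ln n)$, which is $\Omega(T)$ by (3). Lemma 2 then yields regret $\Omega(T/n)=\Omega(\eta T)$. If $d_C=1$, the same computation gives $\tau=\Omega(T^{1-2\zeta}/\ln T)$ for every fixed $\zeta>0$. □

### C. Menus Fixed in Advance

In Theorem 2 the menus react to the system, because students finish clusters. The classical exponent fails even without this reaction.

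**Theorem 3.** *Let $w=1$ and $d'=d+d_C/(d+1)$. Even if all contexts, menus and mean functions are fixed in advance, the minimax regret is $\Omega(T^{(d'+1)/(d'+2)})$.*

**Proof.** Keep $\varepsilon$ and $y_\ell$ as above. Put $D=d_X/\alpha$ and $L=\lfloor\kappa n^{d_C/(d+1)}\rfloor$.

Fill separated cubes of side $(L/n)^{1/\alpha}$ with grids of mesh $n^{-1/\alpha}$, to obtain $\Theta((n/L)^D)$ groups of $\Theta(L^D)$ contexts. In the same way, form a set $Z$ of $\Theta((n/L)^{d_C})$ equal blocks, each of $\Theta(L^{d_C})$ sites. In the respective terms of $\rho$, distinct points are at least $1/n$ apart, and distinct groups or blocks are at least $L/n$ apart.

In each stage $\ell\le L$, every context has an episode of $H=\lfloor|Z|/(96\varepsilon^2)\rfloor$ rounds. The menu is constant during the episode and consists of the blocks not yet closed for the context's group. One uniformly random site of the menu is good and has Bernoulli mean $y_\ell$, and the others have mean $y_{\ell+1}$. Afterwards the block of the good site is closed for the group. A group has $O(L^{D+1})$ episodes, and $L^{D+1}\le\kappa^{d+1}(n/L)^{d_C}$. For small $\kappa$, every menu therefore has $K\ge|Z|/2$ sites.

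Let $u$ be the maximum of $1/2$ and the cones $y_k-\rho(\cdot,p)$, over all stages $k$ and good pairs $p$ of stage $k$. Set $\mu_t=u$ away from the current context and menu. Consider a pair offered in stage $\ell$. A cone from a later stage has height at most $y_{\ell+1}$. A cone from an earlier stage has its apex at distance at least $L/n$. A cone of stage $\ell$ with a different apex has it at distance at least $1/n$. All of these are at most $y_{\ell+1}$ at the pair. Hence $u\le\mu_t$, with equality at the good site.

Each episode is now the standard $K$-armed instance of [15]. One observation of the good site has divergence at most $6\varepsilon^2$. By Pinsker's and Jensen's inequalities, the expected share of rounds spent on that site is at most $1/K+\sqrt{3\varepsilon^2H/K}\le1/2$. So each episode costs at least $\varepsilon H/2$.

The episodes last $\Theta(Ln^{d+2})=\Theta(n^{d'+2})$ rounds in total. Choose $n=\Theta(T^{1/(d'+2)})$ so that this total is $\Omega(T)$ and at most $T$. Fill the remaining rounds with one-course menus and $\mu_t=u$. The regret is $\Omega(T/n)$. □

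### D. Regret Comparison

TABLE I: Theoretical Comparison ($d_C\ge2$)

| Menus | Mean rewards | Regret | Source |
|---|---|---|---|
| All courses | Stationary | $T^{\frac{d+1}{d+2}+o(1)}$ | [2], [3] |
| Learning records or arbitrary | Stationary | $\Theta(T^{\frac{d+1}{d+2}}(\ln T)^{\frac1{d+2}})$ | Theorems 1, 2 |
| Constant | Above the floor | $O(T^{\frac{d+1}{d+2}}(\ln T)^{\frac1{d+2}})$ | Proposition 1 |
| Fixed in advance | Above the floor | $\Omega(T^{\frac{d'+1}{d'+2}})$ | Theorem 3 |
| Learning records or arbitrary | Above the floor | $\Theta(T^{\frac{d+2}{d+3}}(\ln T)^{\frac1{d+3}})$ | Theorems 1, 2 |

## VI. Conclusion

This paper determined the cost of earning a Lipschitz reward floor when menus follow learning records. For $d_C\ge2$, bracketing the rewards is free exactly when the width is $O((\ln T/T)^{1/(d+2)})$. At constant width it costs one full dimension, and the rate stated in [1] becomes the minimax rate. The results are asymptotic, and the constants in the lower bound are far from practical.

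Two questions remain open. One is the $T^{o(1)}$ factor for a single course feature. The other is the exact exponent for menus fixed in advance, where our bounds place the effective dimension between $d+d_C/(d+1)$ and $d+1$.
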